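\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\va}{\varphi}
\newcommand{\ee}{\mathbf e}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\poi}{\mathrm{poi}}
\newcommand{\Var}{\operatorname{Var}}

\title{Profile Entropy to First Order:\\ A Weighted Dimension, a Poisson Formula, and Sharp Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample's profile records how many symbols appear once, twice, and so on. Hao and Orlitsky proved that the entropy $H$ of this record agrees with the number of distinct frequencies up to logarithmic factors of the sample size. We replace these factors by $1+O(1/\log H)$, uniformly over all discrete distributions and sample sizes. To this accuracy, profile entropy equals a) an explicit weighted count of the distinct frequencies in a single sample; b) a sum of Poisson entropies, less half the logarithm of the sample size; c) the negative log-probability of the observed profile. The errors in a) and c) are measured in mean, and the error in b) is of optimal order. As consequences, we obtain the best possible bounds on profile entropy in terms of the unweighted count, with their leading constants, and the exact asymptotics of the maximum profile entropy and of the profile entropy of power laws.
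\end{abstract}

\tableofcontents

\section{Introduction}

Many questions about a discrete distribution do not depend on the names of its symbols. For such questions, all the information in a sample is carried by its profile. The entropy of the profile is the cost of storing this information. Hao and Orlitsky~\cite{HO20} showed that it also controls the accuracy of competitive distribution estimation and of profile maximum likelihood.

Their results rest on one theorem: up to logarithmic factors, profile entropy equals the number of distinct frequencies in the sample. This determines the polynomial order of the entropy. It does not determine the entropy up to a constant factor, and it does not separate distributions whose profile entropies are polylogarithmic in the sample size.

We show that the equivalence becomes an asymptotic equality once each distinct frequency is given a suitable weight. The weights involve neither tuning parameters nor knowledge of the distribution, and the relative error vanishes whenever the entropy grows, however slowly. The following subsections set up the problem and describe the earlier work that we use.

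\subsection{Profiles, Dimension, and Entropy}

Let $p$ be a distribution over a finite or countable alphabet $\cX$, and let $X^n$ be an i.i.d.\ sample from $p$. The \emph{multiplicity} $\mu_x$ counts the occurrences of symbol $x$. For $i\ge1$, the \emph{prevalence} $\va_i$ counts the symbols of multiplicity $i$. The \emph{profile} is $\Phi^n:=(\va_1,\va_2,\ldots)$, and its \emph{dimension} is $\cD_n:=|\{i:\va_i>0\}|$. We write $P_n$ for the law of $\Phi^n$ and $H:=H(\Phi^n)$ for its Shannon entropy, the \emph{profile entropy}.

Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ are also absolute unless a subscript indicates otherwise.

\subsection{Prior Works and Techniques}

\subsubsection*{Entropy and Dimension}

Theorem~1 of~\cite{HO20} states that, with probability $1-O(1/\sqrt n)$,
\begin{equation}\label{eq:HO}
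1+H=\tilde\Theta(\cD_n),
\end{equation}
where $\tilde\Theta$ suppresses powers of $\log n$. The dimension also appears in the excess loss of competitive distribution estimation~\cite{HO19} and in the guarantees of approximate profile maximum likelihood~\cite{ACSS20}. We know of no earlier characterization of $H$ that is accurate to a constant factor for all distributions.

\subsubsection*{Approximate Independence}

Part of our proof compares the prevalences with independent Poisson variables. Lemma~\ref{lem:chi} does this by a multivariate form of the Charlier--Parseval method of Zacharovas and Hwang~\cite{ZH10}. Its determinant and trace bounds follow ideas of Han and Niles-Weed~\cite{HN24}, who compare a randomly permuted independent sequence with an i.i.d.\ one. For Poisson variables with means at most $M$, they obtain a $\chi^2$ bound of $\exp(O(M^{3/2}))$. In our problem the means can be as large as $n$, the multiplicities are dependent, and the error must be $o(H)$ even when $H\ll\log n$. We therefore make the comparison separately on groups of symbols, formed on the square-root scale as in~\cite{HO19,HO20}.

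\subsubsection*{Entropy Estimation}

Our weights combine two known ideas. The first is Grassberger's digamma estimator of $\lambda\log\lambda$ from a Poisson count~\cite{Gra03}, whose bias is an exponential integral. The second is the use of nearest-neighbor distances, due to Kozachenko and Leonenko~\cite{KL87}. We use the distance between consecutive observed multiplicities to cancel the bias of the digamma estimator.

\section{New Results}

We first state three characterizations of profile entropy, and then their consequences. All proofs are in the appendices. Errors are expressed through
\[
\eta(H):=\frac{1+H}{\log(2+H)} .
\]

\subsection{Weighted Dimension and Entropy}

\paragraph{Definitions}
Let $\psi$ be the digamma function. For integers $k,g\ge1$, put
\[
a(k):=k+\log k!-k\psi(k),\qquad
b_g(k):=\int_0^1\frac{k(1-u)^{k-1}}{g+u}\,du,
\]
and set $a(0)=b_g(0)=0$. Let $z_i$ be the largest integer $z\in[0,\sqrt i]$ for which $\va_{i+1}=\cdots=\va_{i+z}=0$. The \emph{weight} of multiplicity $i$ and the \emph{weighted dimension} are
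\[
w_i:=a(\va_i)+\sum_{g=1}^{z_i}b_g(\va_i),\qquad
\cW_n:=\sum_{i:\,\va_i>0}w_i-\frac12\log n .
\]
The last sum has $\cD_n$ terms, and each of them satisfies
\begin{equation}\label{eq:wsize}
w_i=\tfrac12\log\va_i+\log(1+z_i)+O(1).
\end{equation}

\begin{Theorem}[First-order equivalence]\label{thm:main}
For every distribution $p$ and every $n\ge1$,
\[
\E\,|\cW_n-H|\le C\eta(H).
\]
Moreover, with probability at least $1-1/n^2$,
\[
|\cW_n-H|\le C\big(\eta(H)+\log^5n\big).
\]
\end{Theorem}

The first bound shows that $\cW_n/H\to1$ in mean along \emph{every} sequence of pairs $(p,n)$ with $H\to\infty$. The second bound implies~\eqref{eq:HO}, because each nonzero weight lies between $c$ and $C\log(2n)$.

\subsection{Poisson Formula and Equipartition}

Let $h(\lambda)$ be the entropy of $\Poi(\lambda)$, and define
\[
\lambda_i:=\sum_{x\in\cX}e^{-np_x}\frac{(np_x)^i}{i!},\qquad
\cE_n(p):=\sum_{i\ge1}h(\lambda_i)-\frac12\log n .
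\]
This expression treats the prevalences as independent Poisson variables, and subtracts $\frac12\log n$ because the sample size is known.

\begin{Theorem}[Poisson formula]\label{thm:formula}
For every $p$ and $n$,
\[
|H-\cE_n(p)|\le C\eta(H).
\]
There is a sequence of pairs $(p,n)$ with $H\to\infty$ and $\cE_n(p)-H\ge c\,\eta(H)$.
\end{Theorem}

The next result shows that a typical profile has probability $e^{-(1+o(1))H}$ as $H\to\infty$. Hence $H$ is also the first-order limit of fixed-length profile compression with any fixed error probability in $(0,1)$.

\begin{Theorem}[Equipartition]\label{thm:aep}
For every $p$ and $n$,
\[
\E\,\big|\!-\!\log P_n(\Phi^n)-H\big|\le C\eta(H).
\]
\end{Theorem}

\subsection{Optimal Bounds via the Unweighted Dimension}

We can now identify the factors hidden in~\eqref{eq:HO}. Define
\[
\kappa:=\min_{\lambda>0}\frac{h(\lambda)}{1-e^{-\lambda}}\approx1.97,\qquad
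U_n(d):=\min\Big\{\frac d2\log\frac nd,\ d\log\frac n{d^2}\Big\}.
\]

\begin{Theorem}[Sharp comparison]\label{thm:dim}
For every $p$ and $n$, with $d:=\E\cD_n$,
\[
\kappa d-C\eta(H)\le H\le U_n(d)+Cd+C\eta(H).
\]
If $d_n\to\infty$ and $d_n=o(\sqrt n)$, then there are two sequences of distributions with $\E\cD_n\sim d_n$, one with $H\sim\kappa d_n$ and the other with $H\sim U_n(d_n)$.
\end{Theorem}

Thus the lower bound loses no logarithm, while the upper bound changes form at $d=n^{1/3}$. For $d\le n^{0.49}$ the two extremes differ by a factor of order $\log n$, so Theorem~\ref{thm:main} cannot hold without weights.

\subsection{Profile Entropy of Extremal and Structured Distributions}

Counting integer partitions by the Hardy--Ramanujan formula gives $H\le(1+o(1))\pi\sqrt{2n/3}$, the worst-case bound used in~\cite{HO20}. The true constant is smaller.

\begin{Theorem}[Maximum profile entropy]\label{thm:max}
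Let the supremum range over all discrete distributions. Then
\[
\lim_{n\to\infty}\frac{\sup_pH(\Phi^n)}{\sqrt n}
=\Big(2\int_0^\infty h'(\lambda)^2\,d\lambda\Big)^{1/2}<\pi\sqrt{2/3}.
\]
\end{Theorem}

For power laws, the order $n^{1/(1+\alpha)}$ appears in~\cite{HO20} up to logarithmic factors. We obtain the exact asymptotics.

\begin{Theorem}[Power laws]\label{thm:power}
Fix $\alpha>1$ and let $p_x=x^{-\alpha}/\zeta(\alpha)$ for $x\ge1$. As $n\to\infty$,
\[
H(\Phi^n)\sim\Big(\frac{n}{\alpha^\alpha\zeta(\alpha)}\Big)^{\frac1{1+\alpha}}\int_0^\infty h\big(u^{-1-1/\alpha}\big)\,du .
\]
\end{Theorem}

\section{Concluding Remarks}

Equation~\eqref{eq:wsize} locates the logarithms in the entropy--dimension equivalence. An observed multiplicity carries much information either when many symbols share it or when it is large and isolated. Accounting for both effects recovers profile entropy to first order from one sample. We have not optimized the term $\log^5n$ in Theorem~\ref{thm:main}, and we do not know whether another statistic attains relative error $o(1/\log H)$ for all distributions.

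\appendix

\paragraph{Organization of the appendices}
Appendix~\ref{app:tools} collects basic tools, and Appendix~\ref{app:attr} proves deterministic facts about the $\lambda_i$. Appendix~\ref{app:poisson} compares the profile law with a product law. Appendix~\ref{app:main} proves Theorems~\ref{thm:main}--\ref{thm:aep}, and Appendix~\ref{app:cons} proves Theorems~\ref{thm:dim}--\ref{thm:power}.

\section{Notation and Basic Tools}\label{app:tools}

Discard symbols of probability zero. Write $t_x:=np_x$, $\poi(t,i):=e^{-t}t^i/i!$, and $q_x(i):=\poi(t_x,i)$. Then $\lambda_i=\sum_xq_x(i)>0$ and $\sum_ii\lambda_i=n$. Sums over multiplicities start at $1$, and for a set $J$ we write $\lambda(J)$ and $q_x(J)$ for the sums over $J$. Put
\[
v_i:=\min\{1,\lambda_i\},\quad V:=\sum_iv_i,\quad S:=\sum_ih(\lambda_i),\quad \cE:=S-\tfrac12\log n,
\]
\[
K:=\max\{\cE,K_0\},\qquad \Delta:=K/\log K,
\]
where $K_0\ge3$ is a sufficiently large absolute constant. Our aim is to bound every error by $C\Delta$.

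A profile $\phi$ is a finitely supported vector of nonnegative integers, of length $\sum_ii\phi_i$. Let $\ee_i$ be the $i$th unit vector, and $\ee_0:=0$. Besides $P_n$, we use two laws.
\begin{itemize}
\item Under $P$, the sample size is an independent $N\sim\Poi(n)$, so the $\mu_x\sim\Poi(t_x)$ are independent. Conditioning on $N=n$ gives $P_n$.
\item Under $Q$, the prevalences $\va_i\sim\Poi(\lambda_i)$ are independent.
\end{itemize}
Finally, let $\cA_{i,g}$ be the event $\va_{i+1}=\cdots=\va_{i+g}=0$, and let $\Lambda_{i,g}:=\lambda_{i+1}+\cdots+\lambda_{i+g}$.

\subsection{Poisson Probabilities and the Weights}

Stirling's bounds and $(\sqrt i-\sqrt t)^2\le i\log(i/t)-i+t\le(i-t)^2/t$ give, for $i\ge1$,
\begin{equation}\label{eq:pmf}
\frac{e^{-(i-t)^2/t}}{e\sqrt i}\le\poi(t,i)\le\frac{e^{-(\sqrt i-\sqrt t)^2}}{\sqrt{2\pi i}} .
\end{equation}
In particular $P_n\le e\sqrt n\,P$. Evaluating at the mode gives $\max_k\poi(t,k)\le(\pi t)^{-1/2}$ for $t\ge1$.

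Let $\tau(\lambda):=\lambda\log(1/\lambda)$ for $\lambda<1$, and $\tau(\lambda):=\frac12\log\lambda$ otherwise. Then
\begin{equation}\label{eq:h}
\tfrac12\min\{1,\lambda\}\le h(\lambda)-\tau(\lambda)\le C\min\{1,\lambda\}.
\end{equation}
For $\lambda<1$ this follows from $h(\lambda)=\lambda-\lambda\log\lambda+\E\log Y!$, where $Y\sim\Poi(\lambda)$. For $\lambda\ge1$ it follows from the mode bound and the standard bound $\frac12\log(2\pi e(\sigma^2+\frac1{12}))$ on the entropy of an integer variable of variance $\sigma^2$. Since $\lambda_{i+1}\le n\lambda_i/(i+1)$, the sum $S$ is finite.

The standard expansions of $\log k!$ and $\psi(k)\le \log k$ give the first two relations below. The third holds because $b_g(k)$ is the mean of $1/(g+U)$, where $U$ is the minimum of $k$ uniform variables on $[0,1]$. For $k\ge1$,
\begin{equation}\label{eq:ab}
a(k)=\tfrac12\log(2\pi ek)+O(1/k),\quad a(k)\ge\tfrac12\log(2\pi),\quad
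0\le\frac1g-b_g(k)\le\frac1{g^2(k+1)} .
\end{equation}
This proves~\eqref{eq:wsize}. Write $w:=\sum_iw_i$. Adding $\ee_i$ to $\phi$ changes only $w_i$ and, if $\phi_i=0$, the weight of the largest observed multiplicity below $i$. Hence
\begin{equation}\label{eq:inc}
|w(\phi+\ee_i)-w(\phi)|\le
\begin{cases}C/\phi_i&\text{if }\phi_i\ge1,\\ C\log(2+i)&\text{if }\phi_i=0.\end{cases}
\end{equation}

Let $E_1(y):=\int_1^\infty e^{-yu}\,du/u$. Grassberger's identity~\cite[Eq.~(21)]{Gra03} states that $\E[Y\psi(Y)]=\lambda\log\lambda+\lambda E_1(\lambda)$, with the term $Y=0$ read as zero. Together with $\E[Y(1-u)^{Y-1}]=\lambda e^{-\lambda u}$, it yields
\begin{equation}\label{eq:cancel}
\E a(Y)=h(\lambda)-\lambda E_1(\lambda),\qquad
e^{-g\lambda}\,\E b_g(Y)=\lambda\int_g^{g+1}\frac{e^{-\lambda u}}u\,du .
\end{equation}
Summed over $g\ge1$, the second expression cancels the bias in the first exactly.

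\subsection{Fixed Sample Size and Concentration}

\begin{Lemma}\label{lem:dom}
If $p(A)\le3/4$, then the law of $(\mu_x)_{x\in A}$ under $P_n$ is at most $2e$ times its law under $P$.
\end{Lemma}
\begin{proof}
The ratio is $\poi\big(n(1-p(A)),\,n-\sum_{x\in A}\mu_x\big)/\poi(n,n)\le(n/4)^{-1/2}e\sqrt n$.
\end{proof}

Call $x$ \emph{heavy} if $p_x>1/4$. Partition the other symbols into at most four \emph{groups} of mass at most $1/2$, by closing a group as soon as its mass exceeds $1/4$. By a \emph{regular law} we mean either $P$, for arbitrary $p$, or $P_n$, when there is no heavy symbol.

\begin{Lemma}\label{lem:mom}
Under a regular law, the following hold.
\begin{enumerate}
\item[(a)] $\E\va_i\le C\lambda_i$ and $\E[\va_i(\va_i-1)]\le C\lambda_i^2$.
\item[(b)] If $f(0)=0$ and $\sum_i\lambda_if(i)^2<\infty$, then
$\E\big(\sum_if(i)(\va_i-\lambda_i)\big)^2\le C\sum_x\Var_Pf(\mu_x)$. In particular, $\E(\va_i-\lambda_i)^2\le C\lambda_i$.
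\item[(c)] $\Pr(\va_i>0,\cA_{i,g})\le Cv_ie^{-\Lambda_{i,g}/4}$ and $\Pr(\va_i>0,\cA_{i,g}^c)\le C\lambda_i(1-e^{-\Lambda_{i,g}/4})$.
\end{enumerate}
\end{Lemma}
\begin{proof}
We treat $P_n$. For $P$, the same argument works with $\cX$ as a single group.

Apply Lemma~\ref{lem:dom} to single symbols and to pairs. This gives (a), and bounds the second probability in (c) by $C\lambda_i\min\{1,\Lambda_{i,g}\}$, as required. The sum in (b) equals $\sum_x(f(\mu_x)-\E_Pf(\mu_x))$. Split it by groups and apply Lemma~\ref{lem:dom} to the square of each part.

Finally, some group $A$ contributes at least a quarter of $\Lambda_{i,g}$. Lemma~\ref{lem:dom} for $A$ gives $\Pr(\cA_{i,g})\le Ce^{-\Lambda_{i,g}/4}$. For $A\cup\{x\}$ it gives $\Pr(\mu_x=i,\cA_{i,g})\le Cq_x(i)e^{1-\Lambda_{i,g}/4}$, which we sum over $x$.
\end{proof}

\begin{Lemma}\label{lem:bern}
Suppose $|F(\phi+\ee_i)-F(\phi)|\le c_i\le b$ for all $\phi,i$, and let $\sigma^2:=\sum_i\lambda_ic_i^2$. For $u>0$,
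\[
P\big(|F-\E_PF|>C(\sigma\sqrt u+bu)\big)\le2e^{-u}.
\]
\end{Lemma}
\begin{proof}
Reveal the $\mu_x$ one at a time. Given the past, the increment of the Doob martingale is $f(\mu_x)-\E f(\mu_x)$ for some $f$ with $f(0)=0$ and $|f(i)|\le c_i$. It is bounded by $2b$ and has conditional variance at most $\sum_iq_x(i)c_i^2$. For increments bounded by $2b$ and total conditional variance at most $\sigma^2$, Freedman's inequality~\cite{Fre75} bounds the probability of a deviation $y$ by $2\exp(-y^2/(2\sigma^2+4by))$.
\end{proof}

\section{Attributes of the Expected Prevalences}\label{app:attr}

\subsection{Size Bounds}

The quantity $\cE$ can be much smaller than $S$. The next lemma shows that it still controls the sequence $\lambda$. For $L\ge0$, define
\[
h_L(\lambda):=h(\lambda)-\lambda\big(\log\tfrac1\lambda-L\big)_+,\qquad
\gamma_L(\lambda):=\begin{cases}\lambda\big(1+\min\{\log\frac1\lambda,L\}\big)&\text{if }\lambda<1,\\1+\log\lambda&\text{if }\lambda\ge1.\end{cases}
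\]
The function $\gamma_L$ is increasing and at least $\log(1+\lambda)$. By~\eqref{eq:h}, $h_L\ge\gamma_L/2$.

\begin{Lemma}\label{lem:size}
We have $v_i\le CV/\sqrt i$ for all $i$. If $i_*$ maximizes $\lambda_i$, then for every $L\ge0$,
\begin{equation}\label{eq:reserve}
\sum_{i\ne i_*}h_L(\lambda_i)\le\cE+L+C\log(2+V).
\end{equation}
Consequently, $V\le CK$ and $\sum_{i\ne i_*}\gamma_{\log K}(\lambda_i)\le CK$, with constants independent of $K_0$.
\end{Lemma}
\begin{proof}
Let $|k-i|\le\sqrt i/2$ and $(k-i)(t-i)\ge0$. Then~\eqref{eq:pmf} gives
\[
\frac{\poi(t,k)}{\poi(t,i)}\ge\frac{\poi(i,k)}{\poi(i,i)}\ge c .
\]
Either the symbols with $t_x\ge i$ or those with $t_x<i$ contribute at least half of $\lambda_i$. So $\lambda_k\ge c\lambda_i$ for at least $\sqrt i/2$ indices $k\ge1$, proving the first claim.

Inequality~\eqref{eq:reserve} is equivalent to
\begin{equation}\label{eq:reserve2}
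h_L(\lambda_{i_*})+\sum_i\lambda_i\big(\log\tfrac1{\lambda_i}-L\big)_+\ge\tfrac12\log n-L-C\log(2+V).
\end{equation}
At most $V$ indices have $\lambda_i\ge1$, and each is at most $CV^2$. If they contribute at least $n/2$ to $\sum_ii\lambda_i$, then $\lambda_{i_*}\ge\max\{1,cn/V^3\}$, and the first term in~\eqref{eq:reserve2} suffices.

Otherwise, let $T:=\max_xt_x$. We have $i\lambda_i\le T\lambda_{i-1}$ for $i\ge2$. Treating separately the index $1$ and the indices with $\lambda_{i-1}\ge1$, we get
\[
\frac n2\le\sum_{i:\,\lambda_i<1}i\lambda_i\le TV+C(2+V)^3 .
\]
So either $n\le C(2+V)^3$, in which case~\eqref{eq:reserve2} is trivial, or $T\ge n/(4V)$. In the latter case let $Y\sim\Poi(T)$. By the first claim, the sum in~\eqref{eq:reserve2} is at least
\[
\sum_i\poi(T,i)\big(\log\tfrac1{v_i}-L\big)\ge\tfrac12\E\log(1+Y)-L-C\log(2+V).
\]
Since $\E[1/(1+Y)]\le1/T$, Jensen's inequality gives $\E\log(1+Y)\ge\log T$. This proves~\eqref{eq:reserve2}.

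Taking $L=0$ gives $V-1\le2\cE+C\log(2+V)$, so $V\le CK$. Taking $L=\log K$ gives the last claim.
\end{proof}

Fix $\delta:=1/20$, and define the set of \emph{critical} multiplicities
\[
I:=\{i\ge\sqrt K:\ K^{-\delta}\le\lambda_i\le K^\delta\}.
\]
If $i\ge\sqrt K$ is not critical, then $\gamma_{\log K}(\lambda_i)\ge\delta v_i\log K$. For $K_0$ large, Lemma~\ref{lem:size} therefore gives
\begin{equation}\label{eq:I}
\sum_{i\notin I}v_i\le C\Delta,\qquad |I|\le CK^{1+\delta},\qquad
\lambda_i\le CK/\sqrt i<K^{-\delta}\ \text{ for }i>K^3 .
\end{equation}

Next we divide the alphabet into finitely many \emph{blocks}. Let $j_0:=\lceil K^{1/4}\rceil$. The \emph{low block} consists of the symbols with $\sqrt{t_x}<j_0$. For $j\ge j_0$, block $j$ consists of those with $j\le\sqrt{t_x}<j+1$, and $m_j$ denotes its size.

\begin{Lemma}\label{lem:blocks}
We have $\sum_{j\ge j_0}\log(1+m_j)\le C\Delta$.
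\end{Lemma}
\begin{proof}
By~\eqref{eq:pmf}, $\lambda_i\ge c_0m_j/j$ for $j^2\le i<(j+1)^2$, with an absolute $c_0\in(0,1]$. Lemma~\ref{lem:size} then gives $\sum_jj\gamma(c_0m_j/j)\le CK$, where $\gamma:=\gamma_{\log K}$. It remains to check that
\[
j\gamma(c_0m/j)\ge c\log K\cdot\log(1+m)\qquad\text{for }j\ge K^{1/4},\ m\ge1 .
\]
If $m\le\sqrt j$, the left side is at least $c_0m(\log K)/8$. Otherwise we bound it below by $c_0j\log(1+m/j)$. This is at least $c\sqrt j\ge c\log^2j$ when $\sqrt j<m\le j^2$, and at least $cj\log(1+m)$ when $m>j^2$. Each of these bounds suffices.
\end{proof}

\subsection{Smoothness}

The cancellation in~\eqref{eq:cancel} is exact when $\lambda_i$ is constant and gaps are not capped. The following quantities measure the two departures from that situation:
\[
r_i:=\lambda_i\log^+\!\frac1{\lambda_i\sqrt i}+\lambda_iE_1(\lambda_i\sqrt i),\qquad
s_i:=v_i\sum_{\theta\in\{1/4,1\}}\ \sum_{g\le\sqrt i}\frac{|e^{-\theta\Lambda_{i,g}}-e^{-\theta g\lambda_i}|}{g}.
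\]

\begin{Lemma}\label{lem:smooth}
We have $\sum_i(r_i+s_i)\le C\Delta$.
\end{Lemma}
\begin{proof}
For a given nonempty block, let $\nu_i$ be its contribution to $\lambda_i$. The ratio $\nu_{i+1}/\nu_i$ is a weighted average of the numbers $t_x/(i+1)$ over the block. For the low block, it follows that $\nu_{i+1}\le\nu_i/8$ when $i\ge i_0:=8j_0^2$. For that block, let $i_1$ be the first index at least $i_0$ with $\nu_{i_1}\le1$. Then $i_1\le i_0+V\le CK$. We will also use
\begin{equation}\label{eq:gauss}
\sum_{l\ge0}\min\{1,me^{-l^2/2}\}\le C\log(1+m)\qquad(m\ge1).
\end{equation}

\emph{The sum of the $r_i$.}
Since $y\log^+(1/y)+yE_1(y)\le C\min\{1,\sqrt y\}$,
\[
r_i\le Ci^{-1/2}\min\big\{1,(\lambda_i\sqrt i)^{1/2}\big\}.
\]
The right side is subadditive in $\lambda_i$, so we may treat each block separately. The low block contributes at most $C\sqrt{i_1}+C\le C\sqrt K$. For block $j$, collect the indices $i$ with a common value of $\lfloor\sqrt i\rfloor$. Each such collection has $\sum i^{-1/2}\le3$. By~\eqref{eq:pmf} and~\eqref{eq:gauss}, the block contributes at most $C\log(1+m_j)$. Now apply Lemma~\ref{lem:blocks}.

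\emph{The sum of the $s_i$.}
Fix $\theta$ and put $\beta:=\theta/2$. Factor a difference of squares, and note that $\Lambda_{i,g}/g$ is an average of $\lambda_{i+1},\ldots,\lambda_{i+g}$. This gives
\[
|e^{-\theta\Lambda_{i,g}}-e^{-\theta g\lambda_i}|
\le\big(e^{-\beta\Lambda_{i,g}}+e^{-\beta g\lambda_i}\big)\sum_{k=i}^{i+g-1}|e^{-\beta g\lambda_{k+1}}-e^{-\beta g\lambda_k}| .
\]
For fixed $k$ and $g$, we claim that
\[
\sum_{k-g<i\le k}v_i\big(e^{-\beta\Lambda_{i,g}}+e^{-\beta g\lambda_i}\big)\le C .
\]
Indeed, $v_ie^{-\beta g\lambda_i}\le C/g$. Also $v_ie^{-\beta\Lambda_{i,g}}\le C(1-e^{-\beta\lambda_i})e^{-\beta(\lambda_{i+1}+\cdots+\lambda_k)}$, and these terms telescope. It therefore suffices to bound
\[
\mathcal T(\lambda):=\sum_{g\ge1}\frac1g\sum_{k\ge g^2}|e^{-\beta g\lambda_{k+1}}-e^{-\beta g\lambda_k}| .
\]
For numbers in $[0,1]$ we have $|\prod y_j-\prod y_j'|\le\sum|y_j-y_j'|$. So $\mathcal T(\lambda)$ is at most the sum of $\mathcal T(\nu)$ over the blocks.

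For the low block, the terms with $k<i_0$ total at most $C\sqrt K\log K$. Beyond $i_0$ the inner sum telescopes. These terms total at most $\sum_{g\le i_1}1/g+\sum_{g>i_1}8^{-(g-i_1)}\le C\log K$.

For block $j$, the sequence $\nu_k$ increases up to $j^2$ and decreases from $(j+1)^2$ on. In each of the $2j+1$ intervening steps, $\log\nu_k$ changes by at most $2/j$. Since $ye^{-y}\le\min\{1,y\}$, the inner sum is thus at most
\[
C\min\Big\{1,\ g\sup_{k\ge g^2}\nu_k\Big\}.
\]
For $g\le j+1$ use $\nu_k\le m_j/j$, and note that $\sum_{g\le j+1}g^{-1}\min\{1,gm_j/j\}\le C\log(1+m_j)$. For $g>j+1$ and $k\ge g^2$, use $g\nu_k\le m_je^{-(g-j-1)^2}$ and~\eqref{eq:gauss}. Hence $\mathcal T(\nu)\le C\log(1+m_j)$, and Lemma~\ref{lem:blocks} finishes the proof.
\end{proof}

\section{Comparison with Independent Prevalences}\label{app:poisson}

For nonempty $A\subseteq\cX$, let $P_A$ be the law of $\Phi_A:=\sum_{x\in A}\ee_{\mu_x}$ under $P$. Let $Q_A$ be the law of independent Poisson prevalences with the same means. Put $\rho_A:=\sum_i\sup_{x\in A}q_x(i)$.

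\begin{Lemma}\label{lem:chi}
We have
\[
\log\sum_\phi\frac{P_A(\phi)^2}{Q_A(\phi)}\le\min\Big\{\rho_A\big(1+\sup_{x\in A}t_x\big),\ 3+\rho_A\log(1+|A|)\Big\}.
\]
\end{Lemma}
\begin{proof}
Keep each symbol independently with probability $\theta\in(0,1]$. Let $P'$ be the law of the resulting profile, $\nu_i:=\theta\sum_{x\in A}q_x(i)$ its means, and $Q'$ the corresponding Poisson product law. Suppose $\theta\sum_{i\ge1}q_x(i)\le s<1$ for all $x\in A$. We show that
\begin{equation}\label{eq:chi}
\log\sum_\phi\frac{P'(\phi)^2}{Q'(\phi)}\le\frac{\theta\rho_A}{s}\log\frac1{1-s}.
\end{equation}
We may retain only finitely many symbols and coordinates. As these finite sets increase, both mass functions converge pointwise, and Fatou's lemma applies.

Define the Charlier polynomials by $\prod_i(1+y_i)^{\phi_i}e^{-\nu_iy_i}=\sum_\alpha\mathcal C_\alpha(\phi)y^\alpha$, in multi-index notation. They form an orthogonal basis of $L^2(Q')$ with squared norms $\nu^\alpha/\alpha!$. The numbers $c_\alpha:=\E_{P'}\mathcal C_\alpha$ are the Taylor coefficients of
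\[
G(y):=\prod_x\big(1+\theta\langle q_x,y\rangle\big)e^{-\theta\langle q_x,y\rangle}.
\]
Let $\xi_i$ be independent standard complex Gaussians, so that the monomials $\xi^\alpha$ are orthogonal with squared norms $\alpha!$. Parseval's identity and the inequality $|(1+u)e^{-u}|^2\le e^{|u|^2}$ give
\[
\sum_\phi\frac{P'(\phi)^2}{Q'(\phi)}=\sum_\alpha\frac{c_\alpha^2\,\alpha!}{\nu^\alpha}
=\E\big|G\big((\xi_i/\sqrt{\nu_i})_i\big)\big|^2\le\E e^{\xi^*M\xi},
\]
where $M_{ik}:=\theta^2\sum_xq_x(i)q_x(k)/\sqrt{\nu_i\nu_k}$. This matrix is positive semidefinite. Its norm is at most $s$ by Cauchy--Schwarz, and its trace is at most $\theta\rho_A$. The last expectation equals $1/\det(\mathrm{Id}-M)$. Convexity of $-\log(1-u)$ on $[0,s]$ now gives~\eqref{eq:chi}.

For the first bound in the lemma, take $\theta=1$ and $s=1-e^{-T}$ with $T=\sup_{x\in A}t_x$, and use $T/(1-e^{-T})\le1+T$. For the second, let $m=|A|<\infty$ and take $\theta=s=m/(m+1)$. All symbols are kept with probability at least $1/e$, so $P_A\le eP'$. Also $Q_A\ge e^{-(1-\theta)m}Q'\ge Q'/e$. These comparisons cost a factor $e^3$.
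\end{proof}

\begin{Proposition}\label{prop:ratio}
We have $\E_{P_n}\big|\log(P(\Phi^n)/Q(\Phi^n))\big|\le C\Delta$.
\end{Proposition}
\begin{proof}
One can generate $Q$ by replacing each symbol $x$ with $Z_x\sim\Poi(1)$ copies and giving each copy a $\Poi(t_x)$ multiplicity, all independently. Given the $Z_x$, the length is Poisson. So under $Q$ the length equals $n$ with probability at most $\sup_t\poi(t,n)=\poi(n,n)$. It follows that $\E_{P_n}[Q/P]\le1$. Hence the negative part of $\log(P/Q)$ has mean at most $1$, and it remains to bound $\E_{P_n}\log(P/Q)$ from above.

Partition $\cX$ into cells: each heavy symbol is a cell, and so is each nonempty intersection of a group with a block. Then $P$ and $Q$ are the convolutions of the $P_A$ and of the $Q_A$ over the cells. Apply the log-sum inequality to each length-$n$ profile, sum, and divide by $\poi(n,n)$. This gives
\[
\E_{P_n}\log\frac{P(\Phi^n)}{Q(\Phi^n)}\le\sum_A\E_{P_n}\log\frac{P_A(\Phi_A)}{Q_A(\Phi_A)} .
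\]
A heavy cell $\{x\}$ contributes at most $1$, since $Q_A\ge\Pr(Z_x=1)P_A$. By Jensen's inequality and Lemma~\ref{lem:dom}, any other cell contributes at most $\log(2e\sum_\phi P_A^2/Q_A)$.

By~\eqref{eq:pmf}, $\rho_A\le Cj_0$ in the low block and $\rho_A\le C$ in the other blocks. Lemmas~\ref{lem:chi} and~\ref{lem:blocks} bound the total by $Cj_0^3+C\sum_j\log(1+m_j)\le C\Delta$.
\end{proof}

\section{Entropy and Weighted Dimension of Sample Profiles}\label{app:main}

Let $\ell_i:=-\log\poi(\lambda_i,\va_i)$, so that $\ell:=\sum_i\ell_i=-\log Q$.

\begin{Proposition}\label{prop:conc}
For every $p$ and $n$, under $P_n$,
\[
\E|\ell-S|+\E|w-S|+\E\Big|\cD_n-\sum_i(1-e^{-\lambda_i})\Big|\le C\Delta .
\]
\end{Proposition}

Let $(F_i,\bar F_i)$ be any of the three pairs
\[
(\ell_i,\ h(\lambda_i)),\qquad(w_i,\ h(\lambda_i)),\qquad(\ind_{\va_i>0},\ 1-e^{-\lambda_i}).
\]
The proof has three steps. The first two bound $\E|\sum_i(F_i-\bar F_i)|$ under a regular law, over $i\notin I$ and over $i\in I$ respectively. The third handles heavy symbols.

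\subsection{Noncritical Multiplicities}

By~\eqref{eq:I}, we can afford an error of $Cv_i$ for each $i\notin I$. With Lemma~\ref{lem:mom}(a), this already settles the third pair. For the other two, let $T_i:=\frac12\log\lambda_i$ if $\lambda_i\ge1$, and $T_i:=\va_i\log(1/\lambda_i)$ otherwise. We claim that
\begin{equation}\label{eq:local}
\E|\ell_i-T_i|\le Cv_i,\qquad\E|w_i-T_i|\le C(v_i+r_i+s_i).
\end{equation}

Suppose $\lambda_i\ge1$. By~\eqref{eq:pmf}, the mode bound, and~\eqref{eq:ab}, both $|\ell_i-T_i|$ and $|a(\va_i)-T_i|$ are at most $C(1+(\va_i-\lambda_i)^2/\lambda_i)$. This has mean at most $C$ by Lemma~\ref{lem:mom}(b). By Lemma~\ref{lem:mom}(c), the rest of $w_i$ has mean at most
\[
C\sum_{g\le\sqrt i}\frac{e^{-\Lambda_{i,g}/4}}g\le C\sum_{g\ge1}\frac{e^{-g/4}}g+Cs_i .
\]

Suppose $\lambda_i<1$. Then $\ell_i-T_i=\lambda_i+\log\va_i!$ has mean at most $C\lambda_i$ by Lemma~\ref{lem:mom}(a). For the weight, note that
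\[
\log\frac1{\lambda_i}=\log^+\!\frac1{\lambda_i\sqrt i}+\sum_{g\le\sqrt i}\frac{\ind_{g\lambda_i\le1}}g+O(1).
\]
Together with~\eqref{eq:ab}, this gives
\[
|w_i-T_i|\le C\va_i+(\va_i-1)_+\log\frac1{\lambda_i}
+\ind_{\va_i>0}\Big(\log^+\!\frac1{\lambda_i\sqrt i}+\sum_{g\le\sqrt i}\frac{|\ind_{\cA_{i,g}}-\ind_{g\lambda_i\le1}|}g\Big).
\]
Take expectations using Lemma~\ref{lem:mom}(a,c), and replace $\Lambda_{i,g}$ by $g\lambda_i$ at a cost of $Cs_i$. The result is at most
\[
C(\lambda_i+r_i+s_i)+C\lambda_i\Big(\sum_{g\le1/\lambda_i}\frac{1-e^{-g\lambda_i/4}}g+\sum_{g>1/\lambda_i}\frac{e^{-g\lambda_i/4}}g\Big).
\]
Both sums are bounded, which proves~\eqref{eq:local}.

By~\eqref{eq:h}, \eqref{eq:I}, and Lemma~\ref{lem:smooth}, it remains to bound the mean absolute value of
\[
\sum_{i\notin I}(T_i-\tau(\lambda_i))=\sum_if(i)(\va_i-\lambda_i),\qquad f(i):=\ind_{i\notin I}\log\frac1{v_i}.
\]
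Write $f=f_0+f_1+f_2$, where all functions vanish at $0$ and
\[
f_0(i):=\ind_{i\notin I}\log^+\!\frac1{\lambda_i\sqrt i},\qquad f_1(i):=\frac12\log^+\!\frac i{K^3}.
\]
The part $f_0$ contributes at most $C\sum_ir_i\le C\Delta$.

For $f_1$ we use the Poisson Poincar\'e inequality~\cite{Kla85}: if $Y\sim\Poi(t)$, then
\[
\Var f_1(Y)\le t\,\E\big(f_1(Y+1)-f_1(Y)\big)^2=\sum_ii\,\poi(t,i)\big(f_1(i)-f_1(i-1)\big)^2 .
\]
Hence $\sum_x\Var_Pf_1(\mu_x)\le\sum_{i>K^3}\lambda_i\le V$.

Finally, $f(i)-f_0(i)=\ind_{i\notin I}\min\{\log(1/v_i),\frac12\log i\}$. For $i>K^3$ this equals $\frac12\log i+O(\log K)$ by~\eqref{eq:I}. So $|f_2(i)|\le C\ind_{\lambda_i<1}\log K$ for all $i$, and $\sum_x\Var_Pf_2(\mu_x)\le CV\log^2K$. By Lemma~\ref{lem:mom}(b), the parts $f_1$ and $f_2$ contribute at most $C\sqrt K\log K\le C\Delta$.

\subsection{Critical Multiplicities}

\paragraph{Truncation}
For $i\in I$, let $G_i$ be the largest integer $g\in[0,K^{2\delta}]$ with $\Lambda_{i,g}\le K^\delta$. Note that $G_i\le\sqrt i$. Put $J_i:=\{i,\ldots,i+G_i\}$ and $J:=\bigcup_{i\in I}J_i$. By~\eqref{eq:I},
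\[
\lambda(J_i)\le2K^\delta,\qquad\lambda(J)\le CK^{1+2\delta},\qquad J\subseteq[\sqrt K,2K^3].
\]
Obtain $\tilde F_i$ from $F_i$ by replacing $\va_i$ with $\min\{\va_i,\lceil K\rceil\}$ and, in the case of $w_i$, deleting the terms with $g>G_i$. Let $\tilde F:=\sum_{i\in I}\tilde F_i$. Under a regular law, and also under $Q$,
\begin{equation}\label{eq:trunc}
\sum_{i\in I}\E|F_i-\tilde F_i|\le C\Delta .
\end{equation}
To see this, note that Lemma~\ref{lem:mom}(a,c) holds under $Q$ by independence. Capping $\va_i$ changes $F_i$ by at most $C\ind_{\va_i>K}\va_i\log\va_i\le C\va_i^2/\sqrt K$. These changes have total mean at most $CK^{1/2+3\delta}$. If $g>G_i$, then $\Lambda_{i,g}>K^\delta$ or $g\lambda_i>K^\delta$. So by Lemma~\ref{lem:mom}(c), the terms deleted from $w_i$ have mean at most $Ce^{-K^\delta/4}\log K+Cs_i$. Lemma~\ref{lem:smooth} gives~\eqref{eq:trunc}.

Each $\tilde F_i$ depends only on the coordinates in $J_i$, and changes by at most $C\log K$ when one of them increases by one. Such an increase affects at most two summands, so $\tilde F$ also changes by at most $C\log K$. Moreover, $|\tilde F|\le CK^3$.

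\paragraph{The mean}
For the first and third pairs, $\E_QF_i=\bar F_i$ exactly. For the second, with $Y\sim\Poi(\lambda_i)$,
\[
\E_Qw_i=\E a(Y)+\sum_{g\le\sqrt i}e^{-\Lambda_{i,g}}\,\E b_g(Y).
\]
Since $\E b_g(Y)\le v_i/g$, replacing $\Lambda_{i,g}$ by $g\lambda_i$ costs at most $s_i$. By~\eqref{eq:cancel}, extending the sum to all $g$ then costs at most $r_i$ and produces $h(\lambda_i)$. With~\eqref{eq:trunc} and Lemma~\ref{lem:smooth}, we get $|\E_Q\tilde F-\sum_{i\in I}\bar F_i|\le C\Delta$ in all three cases.

To pass from $Q$ to $P$, we use the classical coupling behind Le Cam's inequality. A Bernoulli and a Poisson variable with common mean $q$ can be coupled with mean absolute difference $2(e^{-q}-1+q)\le q^2$. Apply this to each indicator $\ind_{\mu_x\in J_i}$, and place the points in $J_i$ using a shared sequence of independent locations with law $q_x(\cdot)/q_x(J_i)$. This gives
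\[
|\E_P\tilde F_i-\E_Q\tilde F_i|\le C\log K\sum_xq_x(J_i)^2\le CK^{3\delta-1/4}\log K,
\]
because $q_x(J_i)\le(G_i+1)/\sqrt i$. The sum over $I$ is at most $CK^{19/20}\log K$. Therefore
\[
\Big|\E_P\tilde F-\sum_{i\in I}\bar F_i\Big|\le C\Delta .
\]

\paragraph{Fluctuations}
It remains to show $\E|\tilde F-\E_P\tilde F|\le C\Delta$ under a regular law. Apply Lemma~\ref{lem:bern} with $b=C\log K$, $\sigma^2\le CK^{1+2\delta}\log^2K$, and $u=60\log K$. It gives
\[
P\big(|\tilde F-\E_P\tilde F|>C\Delta\big)\le2K^{-60}.
\]
As $|\tilde F|\le CK^3$, this proves the claim under $P$. It also proves it under $P_n$ when $n\le K^{100}$, since then $P_n\le eK^{50}P$.

For $n>K^{100}$, we show that the laws of $(\va_k)_{k\in J}$ under $P_n$ and $P$ are within $CK^{-20}$ in total variation, which suffices. Realize $X^n$ and $X^N$ as prefixes of one infinite sequence. For any two lengths $m\ge1$ and $m'$, a union bound over the added or removed observations gives
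\[
\Pr\big(\mu_x(X^{m'})\ne k\mid\mu_x(X^m)=k\big)\le|m-m'|\,(p_x+k/m).
\]
The two profiles can differ on $J$ only if some symbol has different multiplicities in the two samples, one of which lies in $J$. Also $\Pr(|N-n|>n^{2/3})\le n^{-1/3}$, and $\Pr(\mu_x(X^n)=k)\le Cq_x(k)$ by Lemma~\ref{lem:dom}. So the total variation distance is at most
\[
n^{-1/3}+Cn^{2/3}\sum_{k\in J}\sum_xq_x(k)\,(p_x+k/n).
\]
Here $k\le2n^{0.03}$ and $\lambda(J)\le Cn^{0.011}$. If $p_x>n^{-0.9}$, then $q_x(k)\le e^{-cn^{0.1}}$ by~\eqref{eq:pmf}. Thus the double sum is at most $Cn^{-0.9+0.011}$, and the distance is at most $Cn^{-1/5}\le CK^{-20}$.

This proves the bounds of Proposition~\ref{prop:conc} under every regular law.

\subsection{Heavy Symbols}

Suppose $y$ is heavy. Let $\Phi'=(\va_i')_i$ be the profile of the other symbols in $X^n$, and let $M\sim\Poi(t_y)$ be independent of the sample. By Lemma~\ref{lem:dom}, the law of $\Phi'+\ee_M$ is at most $2eP$, so it satisfies the bounds of Proposition~\ref{prop:conc}. The actual profile is $\Phi'+\ee_{\mu_y}$, and the two dimensions differ by at most one. It therefore suffices to prove
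\begin{equation}\label{eq:heavy}
\E\big|F(\Phi'+\ee_U)-F(\Phi')-\tfrac12\log n\big|\le C
\qquad\text{for }F\in\{\ell,w\},\ U\in\{\mu_y,M\}.
\end{equation}
The increment of $\ell$ is $\log((\va'_U+1)/\lambda_U)$ when $U\ge1$, and $q_y(U)\le\lambda_U\le n$. By~\eqref{eq:pmf} and~\eqref{eq:inc}, both increments are at most $C(n+U)^2$ in absolute value. The event $\cG:=\{n/5\le U\le2n\}$ fails with probability at most $2e^{-cn}$. By Cauchy--Schwarz, its complement contributes $O(1)$ to~\eqref{eq:heavy}.

On $\cG$ we have $\va'_U\le5$ and
\[
\frac{c}{\sqrt n}\,e^{-(U-t_y)^2/t_y}\le\lambda_U=\sum_x\frac{t_x}Uq_x(U-1)\le\frac C{\sqrt n}.
\]
Since $\E(U-t_y)^2\le t_y$, this proves~\eqref{eq:heavy} for $\ell$.

Let $R\in[0,\infty]$ be the distance from $U$ to the nearest multiplicity observed in $\Phi'$. On $\cG$, the increment of $w$ equals
\[
\tfrac12\log n+O\Big(1+\log^+\!\frac{\sqrt n}{1+R}\Big).
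\]
For $R=0$ this follows from~\eqref{eq:inc}. For $R\ge1$, the new weight is $\log(1+z_U)+O(1)$, where $\min\{R,\sqrt U\}\le1+z_U\le1+\sqrt U$. The preceding observed multiplicity loses weight at most $\sum_{R\le g\le\sqrt{2n}}1/g$. So~\eqref{eq:heavy} for $w$ follows by integrating the bound
\begin{equation}\label{eq:anti}
\Pr(\cG,\ R\le r)\le C(r+1)/\sqrt n\qquad(0\le r\le\sqrt n).
\end{equation}

To prove~\eqref{eq:anti}, we may assume $n\ge100$. Then only multiplicities of at least $n/10$ matter. If $U=M$, there are at most ten of them, they are independent of $M$, and the atoms of $M$ are at most $C/\sqrt n$.

Now let $U=\mu_y$. By Lemma~\ref{lem:dom} and $q_x(k)\le t_xq_x(k-1)$, the probability that some symbol with $p_x<1/20$ reaches multiplicity $n/10$ is at most
\[
Cn\Pr\big(\Poi(n/20)\ge n/10-1\big)\le Ce^{-cn}.
\]
For each of the at most twenty remaining symbols $x\ne y$, condition on $\mu_x+\mu_y=s$. On $\cG$ we have $s\ge n/5$. The conditional law of $\mu_y$ is binomial with $s$ trials and parameter in $[1/4,19/20]$, so its atoms are at most $C/\sqrt n$. Hence $|2\mu_y-s|\le r$ has conditional probability at most $C(r+1)/\sqrt n$. This proves~\eqref{eq:anti} and completes the proof of Proposition~\ref{prop:conc}.\qed

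\subsection{Proofs of Theorems~\ref{thm:main}, \ref{thm:formula}, and~\ref{thm:aep}}

\paragraph{Bounds in mean}
On the support of $P_n$,
\[
-\log P_n=\ell-\log(P/Q)+\log\poi(n,n),
\]
and $\log\poi(n,n)=-\frac12\log n+O(1)$. Propositions~\ref{prop:ratio} and~\ref{prop:conc} give
\[
\E|-\log P_n(\Phi^n)-\cE|\le C\Delta,\qquad\E|\cW_n-\cE|\le C\Delta .
\]
The first inequality implies $|H-\cE|\le C\Delta$. Hence either $K$ is bounded by an absolute constant or $K/2\le H\le2K$. In both cases $\Delta\le C\eta(H)$. The triangle inequality now proves Theorem~\ref{thm:aep} and the first assertions of Theorems~\ref{thm:main} and~\ref{thm:formula}.

\paragraph{The high-probability bound}
For $n<100$, both $\cW_n$ and $H$ are bounded, so assume $n\ge100$. Call $i\le n$ \emph{crowded} if $\lambda_i\ge32\log n$. Obtain $\phi^\circ$ from $\phi$ by setting the coordinates above $n$ to zero and replacing each crowded coordinate by $\max\{\phi_i,\lceil\lambda_i/2\rceil\}$.

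By~\eqref{eq:inc}, Lemma~\ref{lem:bern} applies to $F(\phi):=w(\phi^\circ)$ with $c_i=C/\lambda_i$ for crowded $i$ and $c_i=C\log n$ otherwise. Thus $\sigma^2\le CK\log^3n$. Taking $u=3\log n$ shows that $|F-\E_PF|\le C\sqrt K\log^2n$ outside an event of $P$-probability $2n^{-3}$.

Under $P$, each $\va_i$ is a sum of independent indicators. So $P(\va_i<\lambda_i/2)\le e^{-\lambda_i/8}\le n^{-4}$ for crowded $i$. Under $P_n$ the coordinates above $n$ vanish. Hence, with $P_n$-probability at least $1-3e\,n^{-5/2}\ge1-n^{-2}$,
\[
|w-\E_PF|\le C\sqrt K\log^2n .
\]
By Markov's inequality, this event intersects the event $|w-S|\le C\Delta$. Therefore $|\E_PF-S|\le C(\Delta+\sqrt K\log^2n)$. Finally, $K\le C(1+H)\le Cn$, so
\[
\sqrt K\log^2n\le\Delta+\log K\cdot\log^4n\le\Delta+C\log^5n .
\]
This completes the proof of Theorem~\ref{thm:main}.

\paragraph{Optimality in Theorem~\ref{thm:formula}}
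Take $n=\sum_{x=1}^mx^4$ and $t_x=x^4$ for $x\le m$. Since $\log(1+u)\le\sqrt u$,
\[
\sum_x\sum_iq_x(i)\log\frac{\lambda_i}{q_x(i)}
\le\sum_{x\ne y}\sum_i\sqrt{q_x(i)q_y(i)}\le\sum_{x\ne y}e^{-(x^2-y^2)^2/2}\le C .
\]
Consequently $S\ge\sum_i\lambda_i(1-\log\lambda_i)\ge m+\sum_xh(t_x)-C$. On the other hand, the standard asymptotic $h(t)=\frac12\log(2\pi et)+o(1)$ gives
\[
H\le\sum_xH(\mu_x)\le\sum_x\tfrac12\log\big(2\pi e(t_x+\tfrac1{12})\big)=\sum_xh(t_x)+o(m).
\]
As $\log n=O(\log m)$, we obtain $\cE-H\ge m-o(m)$. Also $H=O(m\log m)$, so $\eta(H)=O(m)$. Since $\cE\to\infty$, the first part of the theorem shows that $H\to\infty$.\qed

\section{Sharp Bounds and Structured Families}\label{app:cons}

For $Y\sim\Poi(\lambda)$, differentiation gives
\[
h'(\lambda)=\E\log\frac{Y+1}\lambda,\qquad h''(\lambda)=\E\log\frac{Y+2}{Y+1}-\frac1\lambda .
\]
Since $\E[1/(Y+1)]<1/\lambda$, we have $h''<0$, and Jensen's inequality gives
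\begin{equation}\label{eq:hprime}
0<h'(\lambda)<\log(1+1/\lambda).
\end{equation}
Thus $h$ is increasing, concave, and subadditive, and $h'$ decreases from $\infty$ to $0$. The next lemma supplies distributions with a prescribed shape of $\lambda$.

\begin{Lemma}\label{lem:grid}
Let $f\ge0$ be a nonzero step function with compact support in $(0,\infty)$. For each step $(u_1,u_2]$ of height $y>0$, take all multiples of $1/y$ in $(ru_1,ru_2]$ as Poisson means. Let $\nu_i$ be the sum of $\poi(t,i)$ over these means $t$. As $r\to\infty$, the means sum to $(1+o(1))r^2\int uf(u)\,du$, and
\[
\sum_ih(\nu_i)\sim r\int h(f(u))\,du,\qquad\sum_i(1-e^{-\nu_i})\sim r\int(1-e^{-f(u)})\,du .
\]
\end{Lemma}
\begin{proof}
The first claim is a Riemann sum. As a function of $t$, $\poi(t,i)$ is a unimodal probability density with mean and variance $i+1$ and maximum at most $i^{-1/2}$. Hence
\[
\nu_i=\int f(t/r)\,\poi(t,i)\,dt+O_f(i^{-1/2}).
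\]
So $\nu_{\lceil ur\rceil}$ is bounded and tends to $f(u)$ for almost every $u$. If $f$ is supported in $(0,B]$, then $\nu_i=O_f(re^{-i/4})$ for $i\ge4Br$ by~\eqref{eq:pmf}, and these indices are negligible. Bounded convergence handles the rest.
\end{proof}

If these means sum to less than $n$, we add one symbol with the remaining mean. This defines a distribution with $\lambda_i\ge\nu_i$. The added symbol increases $\sum_i(1-e^{-\nu_i})$ by at most $1$. By subadditivity and~\eqref{eq:h}, it increases $\sum_ih(\nu_i)$ by at most $h(n)+C\le\frac12\log n+C$.

\subsection{Proof of Theorem~\ref{thm:dim}}

\paragraph{Lower bound}
For $i\in I$ we have $h_{\log K}(\lambda_i)=h(\lambda_i)$. Proposition~\ref{prop:conc}, \eqref{eq:I}, and~\eqref{eq:reserve} give
\[
\kappa d\le\kappa\sum_{i\in I\setminus\{i_*\}}(1-e^{-\lambda_i})+C\Delta
\le\sum_{i\in I\setminus\{i_*\}}h(\lambda_i)+C\Delta\le\cE+C\Delta\le H+C\eta(H).
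\]

\paragraph{Upper bound}
Fix a length-$n$ profile with distinct multiplicities $i_1>\cdots>i_D$, and put $y_l:=(1+z_{i_l})/\sqrt{i_l}\le2$. By~\eqref{eq:wsize}, concavity, and $\sum_li_l\va_{i_l}=n$,
\[
w\le\frac12\sum_l\log(i_l\va_{i_l})+\sum_l\log y_l+CD\le\frac D2\log\frac nD+\sum_l\log y_l+CD .
\]
The intervals $[\sqrt{i_l},\sqrt{i_l+z_{i_l}+1})$ are disjoint, and the $l$th has length at least $y_l/3$. Those with index at least $l$ lie in $[0,2\sqrt{i_l}]$. Therefore
\[
\sum_ll\,y_l=\sum_l\sum_{k\ge l}y_k\le6\sum_l\sqrt{i_l}\le6\sqrt{nD}.
\]
By the inequality of arithmetic and geometric means,
\[
\sum_l\log y_l\le D\log\big(6\sqrt{n/D}\big)-\log D!\le\frac D2\log\frac n{D^3}+CD .
\]
Together with $\sum_l\log y_l\le D\log2$, this shows $w\le U_n(D)+CD$. The function $U_n$ is concave, so Jensen's inequality and Theorem~\ref{thm:main} give the upper bound.

\paragraph{Attaining the lower bound}
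The ratio defining $\kappa$ diverges at $0$ and at $\infty$, so it has a minimizer $\lambda_\circ$. Apply Lemma~\ref{lem:grid} with $f=\lambda_\circ\ind_{(1,2]}$ and $r=d_n/(1-e^{-\lambda_\circ})$. The means sum to $o(n)$. The resulting distribution has $\cE\le(1+o(1))\kappa d_n$ and $\sum_i(1-e^{-\lambda_i})\sim d_n$. In particular $\Delta=o(d_n)$, so $\E\cD_n\sim d_n$ by Proposition~\ref{prop:conc}. Theorem~\ref{thm:formula} and the lower bound give $H\sim\kappa d_n$.

\paragraph{Attaining the upper bound}
Let $m=\lceil d_n\rceil$ and $p_x\propto m+x$ for $1\le x\le m$. The $t_x$ have order $n/m$ and a common spacing of order $n/m^2$. By unimodality of $t\mapsto\poi(t,i)$ and the mode bound,
\[
\lambda_i\le\varepsilon:=C\max\big\{m^2/n,\sqrt{m/n}\big\}=o(1).
\]
Both $\sum_i\lambda_i$ and $\E\sum_i\va_i$ are asymptotic to $m$. By Lemma~\ref{lem:mom}(a), $\E\sum_i\va_i(\va_i-1)\le C\varepsilon m$, so $\E\cD_n\sim m$. Moreover $S\ge\log(1/\varepsilon)\sum_i\lambda_i\sim U_n(m)$, and $\log n=o(U_n(m))$. Theorem~\ref{thm:formula} and the upper bound give $H\sim U_n(d_n)$.\qed

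\subsection{Proof of Theorem~\ref{thm:max}}

Let $A:=\int_0^\infty h'(\lambda)^2\,d\lambda$. By~\eqref{eq:hprime}, $A<\int_0^\infty\log^2(1+1/\lambda)\,d\lambda=\pi^2/3$, which is the stated strict inequality. For every $\theta>0$,
\[
S\le\sum_i\Big(\theta i\lambda_i+\int_0^\infty(h'(\lambda)-\theta i)_+\,d\lambda\Big)\le\theta n+\frac A{2\theta}.
\]
Optimizing over $\theta$ gives $S\le\sqrt{2An}$, and Theorem~\ref{thm:formula} gives the upper bound on the limit.

For the lower bound, let $\beta:=\sqrt{A/2}$ and $f_*(u):=(h')^{-1}(\beta u)$. By Fubini's theorem,
\[
\int_0^\infty uf_*(u)\,du=\frac A{2\beta^2}=1,\qquad\int_0^\infty h(f_*(u))\,du=\frac A\beta=\sqrt{2A}.
\]
Approximate $f_*$ from below by a step function $f$ with compact support in $(0,\infty)$. Then $\int uf<1$, and $\int h(f)$ can be made arbitrarily close to $\sqrt{2A}$. Lemma~\ref{lem:grid} with $r=\sqrt n$ yields distributions with $S\ge(1-o(1))\sqrt n\int h(f)$. Apply Theorem~\ref{thm:formula} once more.\qed

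\subsection{Proof of Theorem~\ref{thm:power}}

Put $B:=n/\zeta(\alpha)$, $\beta:=1+1/\alpha$, and $r:=(B/\alpha^\alpha)^{1/(1+\alpha)}$. The function $x\mapsto\poi(Bx^{-\alpha},i)$ is unimodal. Comparing its sum with its integral gives
\[
\lambda_i=r^\beta\,\frac{\Gamma(i-1/\alpha)}{i!}+O(i^{-1/2}).
\]
Hence $\lambda_{\lceil ur\rceil}\to u^{-\beta}$ for $u>0$, and $\lambda_{\lceil ur\rceil}=O_\alpha(1+u^{-\beta})$. For fixed $L$, dominated convergence gives
\[
\frac1r\sum_{i\le Lr}h(\lambda_i)\to\int_0^Lh(u^{-\beta})\,du .
\]
For the tail, Markov's inequality gives $\sum_{i\ge k}\lambda_i\le\sum_x\min\{1,t_x/k\}\le C_\alpha k(k/r)^{-\beta}$, where $C_\alpha$ depends only on $\alpha$. By concavity,
\[
\sum_{k\le i<2k}h(\lambda_i)\le k\,h\big(C_\alpha(k/r)^{-\beta}\big).
\]
Summing over $k=2^l\lceil Lr\rceil$, $l\ge0$, bounds the tail by $O_\alpha(rL^{1-\beta}\log L)$ for $L\ge2$. Letting $L\to\infty$ shows that $S\sim r\int_0^\infty h(u^{-\beta})\,du$. Theorem~\ref{thm:formula} completes the proof.\qed

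\end{document}
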